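\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\ext}{\operatorname{ext}}

\title{The Price of Playability:\\ Repairing Two-Player $RPS$ Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized Rock-Paper-Scissors game is the zero-sum game played on a tournament. It is playable if every object has positive probability in its unique Nash equilibrium. We determine how far from playable such a game can be. For odd $n$, the number of matchups that must be reversed to make an $n$-object game playable is $n\log_2\log_2 n+O(n)$ in the worst case. A strict ranking needs only $(n-1)/2$ reversals. The worst case is instead attained, up to $O(n)$ and with probability tending to one, by a noisy ranking, such as a Bradley--Terry (Elo) tournament with ratings uniform on a fixed interval. More generally, any set of $s$ objects, with $s$ odd, can be made the support of the equilibrium by $s\log_2\log_2 n+O(n)$ reversals, and for these noisy rankings this is again optimal up to $O(n)$. If matchups cannot be changed but objects may be added, then $\log_2 n+O(\sqrt{\log n})$ new objects always suffice, and $\log_2 n$ can be necessary.
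\end{abstract}

\tableofcontents

\section{Introduction: Two Ways to Repair an Unplayable Game}

Rock-Paper-Scissors ($RPS$) on a tournament is a basic model of intransitive competition. In ecology the objects are species, and the support of the equilibrium is the set of species that coexist \cite{AL}. In a card game the objects are deck types, and the support is the set of decks worth bringing to a competition. Motivated by both settings, Maimon \cite{M} calls a game playable when every object is used, and asks how much imbalance a playable game can have. He proposes an extremal game, and suggests that imbalance drives the appearance of new strategies.

One extremal example does not tell us which patterns of imbalance are compatible with playability. A designer starts from a given table of matchups and can either revise some of them or release new objects. We determine the worst-case cost of both remedies. Throughout, $\log$ has base $2$.

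\begin{defi}[$RPS$ and Playability]
An $n$-$RPS$, or simply a game, is a tournament on $n$ objects. Its edges are called matchups. Its payoff matrix $A$ has $A_{uv}=1$ if $u$ beats $v$, $A_{uv}=-1$ if $v$ beats $u$, and zero diagonal. By \cite{FR92,LLL}, there is exactly one probability vector $p$ with $Ap\le 0$, and its support has odd size. We call $p$ the equilibrium, and say that the objects in its support \emph{see play}. The game is \emph{playable} if all objects see play.
\end{defi}

Since $p\cdot Ap=0$, we have $(Ap)_v=0$ whenever $v$ sees play. Thus a game is playable exactly when $A$ has a positive kernel vector. The support of $p$ is also known as the bipartisan set \cite{LLL}, and playable games as positive tournaments \cite{FR95}.

\begin{defi}[Costs of Repair]
For an $n$-$RPS$ $G$ with $n$ odd, $\rev(G)$ is the least number of matchups whose reversal makes $G$ playable. For any $n$, $\ext(G)$ is the least $k$ such that $G$ is a subtournament of a playable $(n+k)$-$RPS$.
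\end{defi}

\begin{ex}[The Strict Ranking]\label{ranking}
Let $T_n$ be the game on $1,\dots,n$ in which $i$ beats $j$ whenever $i<j$. For every positive vector $p$, the numbers $(Ap)_i$ strictly decrease with $i$. So if reversals make $T_n$ playable, at most one object keeps all of its matchups, and $\rev(T_n)\ge (n-1)/2$. Reversing the matchups $\{i,n+1-i\}$ gives precisely the imbalanced playable game of \cite{M}. Hence $\rev(T_n)=(n-1)/2$ for odd $n$.

For the same reason, in a playable extension of $T_n$ no two old objects can have identical results against the new objects. Hence $\ext(T_n)\ge\log n$.
\end{ex}

\subsubsection*{The Hardest Games to Repair are Noisy Rankings}

The strict ranking has the most unequal scores of any tournament, so one might expect it to need the most reversals. Our main result shows that it does not.

\begin{thm}\label{main}
For odd $n\ge3$, the maximum of $\rev(G)$ over all $n$-$RPS$ games is
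\[
 n\log\log n+O(n).
\]
\end{thm}

We prove both bounds in a stronger form, as a price for each object that is to see play.

\begin{thm}\label{upper}
There are absolute constants $C,c>0$ with the following property. Let $G$ be an $n$-$RPS$ with $n\ge3$, and let $S$ be a set of $s$ objects, with $s$ odd. One can reverse at most $s\log\log n+Cn$ matchups so that exactly the objects of $S$ see play, each with probability at least $c/s$.
\end{thm}

\begin{defi}[Rated Games]
Fix a continuously differentiable function $F:[-1,1]\to[0,1]$ with $F'>0$ and $F(t)+F(-t)=1$. In the \emph{rated game} on $n$ objects, the objects receive independent ratings $x_v$, uniform on $[0,1]$. Given the ratings, the matchups are independent, and $u$ beats $v$ with probability $F(x_u-x_v)$.
\end{defi}

The choice $F(t)=1/(1+e^{-\beta t})$, with $\beta>0$ fixed, is the Bradley--Terry or Elo model \cite{BT}.

\begin{thm}\label{lower}
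For each such $F$ there is a constant $C$ for which the rated game $G$ has the following property with probability tending to $1$ as $n\to\infty$. For every $s$, each game on the same objects in which $s$ objects see play differs from $G$ in at least $s\log\log n-Cn$ matchups.
\end{thm}

Theorem \ref{main} is the case $s=n$ of these two theorems. For the second kind of repair, the strict ranking is asymptotically the worst case.

\begin{thm}\label{adding}
For $n\ge2$, the maximum of $\ext(G)$ over all $n$-$RPS$ games lies between $\log n$ and $\log n+O(\sqrt{\log n})$. The upper bound can be met by an extension in which all original objects have the same equilibrium probability, and this probability is at least $c/n$ for an absolute constant $c>0$.
\end{thm}

\subsubsection*{Relation to Earlier Work}

Playable games are rare: for odd $n$ they make up a fraction $2^{1-n}$ of all labeled tournaments \cite{FR95,Br}. The obvious way to produce one is to make the tournament regular, so that each object wins half of its matchups. Every tournament is contained in a regular one \cite{Akin,HMMS}. However, making $T_n$ regular takes at least $n-1$ new objects, or a quadratic number of reversals. Brill, Schmidt-Kraepelin and Suksompong \cite{BSS} studied the number of reversals needed to make a single object a winner under several other tournament solutions. We know of no earlier general bounds on $\rev$ or $\ext$ beyond those given by regular tournaments.

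Section 1.1 of \cite{M} identifies playability with strong connectivity. That condition is necessary but not sufficient. For $n\ge3$, at most one reversal makes any tournament strongly connected, by closing up a Hamiltonian path. Theorem \ref{main} measures the gap between the two properties.

The closest work in method is that of Bandeira, Ferber and Kwan \cite{BFK} on resilience in the Littlewood--Offord problem. They consider one sum $\sum_{i\le n}a_i\xi_i$, with fixed nonzero coefficients and independent fair signs. They show that, for the most favorable coefficients, it typically takes $(1+o(1))\log_3\log n$ sign changes to reach a given value. We borrow two of their ideas: planting repeated copies of a multi-scale additive basis among the coefficients, and separating changes at large coefficients from changes at small ones.

Our problem differs from theirs in three ways. We must solve $n$ equations at once, and each reversal affects two of them. In the upper bound the signs are arbitrary, so there is no square-root cancellation; this is why the base is $2$ rather than $3$. In the lower bound the coefficients are the equilibrium probabilities, so they are chosen after all the signs have been seen.

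Section \ref{secmod} reduces both constructions to congruences. Sections \ref{secrev}, \ref{seclow} and \ref{secadd} prove Theorems \ref{upper}, \ref{lower} and \ref{adding}. Section \ref{secuse} returns to the two motivating settings.

\section{Weighted Games and Payoffs Modulo $M$}\label{secmod}

In both constructions we choose the intended equilibrium as a vector of integers, and then arrange the matchups to fit it.

\begin{defi}[Weighted Games]
A \emph{weighted game} is a game together with a positive odd integer weight $w_v$ for each object. The \emph{payoff} of $v$ is $d_v=(Aw)_v$. The weighted game is \emph{settled} if all payoffs are zero, and \emph{settled modulo $M$} if all payoffs are divisible by $M$.
\end{defi}

A settled game is playable, with equilibrium proportional to $w$. By skew-symmetry, every weighted game satisfies
\begin{equation}\label{inv}
 \sum_v w_vd_v=0.
\end{equation}
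We will use the following form of the integrality of network flows.

\begin{lem}\label{round}
Suppose that numbers $a_{uv}=-a_{vu}\in[-1,1]$ are given on the edges of a finite graph, and that each sum $\sum_v a_{uv}$ is an integer of the same parity as the degree of $u$. Then the same sums are attained by some choice with all $a_{uv}=-a_{vu}\in\{-1,1\}$.
\end{lem}

\begin{proof}
Call an edge fractional if $|a_{uv}|<1$. By the parity assumption, no vertex meets exactly one fractional edge. So if there are fractional edges, some of them form a cycle. Increase the values around this cycle by a common amount until one reaches $1$. This preserves all the sums and lowers the number of fractional edges. Repeat until none remain.
\end{proof}

\subsubsection*{A Solution Modulo a Large Number Can be Made Exact}

\begin{lem}\label{close}
Let $M$ be odd. Consider a weighted game with an even number of objects that is settled modulo $M$. Suppose that it has total weight $W$, that $n_1$ objects have weight $1$, and that every weight is at most $n_1/4$. Then for any odd $K\ge 2W/M$, it extends to a settled game by the addition of $K$ objects of weight $M$.
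\end{lem}

\begin{proof}
Put $s_v=-d_v/M$. Each $d_v$ is a sum of an odd number of odd terms, so $s_v$ is odd. Also $|s_v|\le K/2$, and $\sum_v w_vs_v=0$ by \eqref{inv}. Let the new objects form a regular tournament. It suffices to find signs $A_{vc}$, for old $v$ and new $c$, such that
\[
 \sum_c A_{vc}=s_v\quad\text{for all }v,\qquad \sum_v w_vA_{vc}=0\quad\text{for all }c.
\]

First choose the rows with $w_v>1$. Subject to their prescribed sums, minimize $\sum_cD_c^2$, where $D_c=\sum_{w_v>1}w_vA_{vc}$. Suppose that $D_c-D_{c'}>n_1/2$. Then one of these rows has $A_{vc}=1$ and $A_{vc'}=-1$. Exchanging the two signs changes the sum of squares by $8w_v^2-4w_v(D_c-D_{c'})<0$, a contradiction. So each $D_c$ is within $n_1/2$ of the average $\bar D$.

For the rows with $w_v=1$, put
\[
 a_{vc}=\frac{s_v}{K}+\frac{\bar D-D_c}{n_1}\in[-1,1].
\]
Row $v$ has sum $s_v$, which has the parity of $K$. Column $c$ has sum $-D_c$, because $\sum_{w_v=1}s_v+K\bar D=\sum_v w_vs_v=0$. The integer $D_c$ has the parity of the number of old objects of weight greater than $1$, which is the parity of $n_1$. Lemma \ref{round}, applied to the complete bipartite graph between these rows and the columns, gives the remaining signs.
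\end{proof}

When $M$ is comparable to $W$, the number $K$ can be taken to be a constant.

\section{Playable $RPS$ Constructions by Reversing Matchups}\label{secrev}

Most objects will have weight $1$. We correct each of their payoffs modulo $M$ one block of digits at a time, usually with one reversal per block. The blocks roughly double in length, so there are about $\log\log M$ of them. These reversals disturb the payoffs of the opponents involved, so we first build a small set of objects that can absorb any such disturbance.

\subsubsection*{A Set of $O(\sqrt M)$ Objects Absorbs Every Error Modulo $M$}

\begin{lem}\label{absorb}
Let $q\ge3$ be odd, and put $M=q^2$ and $t=9q$. Let $X$ consist of $t$ objects of weight $1$, and $Y$ of $t$ objects of weight $q$. Suppose that integers $z_u$, for $u\in X\cup Y$, satisfy
\[
 \sum_{x\in X}z_x+q\sum_{y\in Y}z_y\equiv0\pmod M.
\]
Then there is a game on $X\cup Y$ in which each $u$ has payoff congruent to $z_u$ modulo $M$.
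\end{lem}

\begin{proof}
We use the following observation four times. Given $t$ residues modulo $h$, and an integer $\Sigma$ congruent to their sum, there are representatives with sum $\Sigma$ that all lie within $h$ of $\Sigma/t$. Indeed, among representatives with sum $\Sigma$, those with least sum of squares differ pairwise by at most $h$.

Since $M$ is odd, we may assume that every $z_u$ is odd. Choose $e\equiv\sum_y z_y\pmod{2M}$ with $|e|\le M$. Then $e$ is odd, and $\sum_xz_x\equiv-qe\pmod{2M}$. Applying the observation with $h=2M$ to $X$ and to $Y$, we may assume that
\[
 \sum_y z_y=e,\qquad \sum_xz_x=-qe,\qquad |z_u|\le3M.
\]
Now take $h=2q$. Choose $c_y\equiv z_y\pmod{2q}$ with sum $e$ and $|c_y|\le3q$. Since $\sum_x(z_x-q)=-q(e+t)$ is divisible by $2q$, we can also choose $\alpha_x\equiv z_x-q\pmod{2q}$ with sum $0$ and $|\alpha_x|\le2q$. Define $\beta_y$ and $r_x$ by
\begin{equation}\label{split}
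 z_x=\alpha_x+qr_x,\qquad z_y=c_y+q\beta_y.
\end{equation}
The $\alpha_x$ and $\beta_y$ are even, and the $r_x$ and $c_y$ are odd. All have absolute value at most $4q$. Moreover $\sum_y\beta_y=0$ and $\sum_xr_x=-e$.

The numbers
\[
 a_{xx'}=\frac{\alpha_x-\alpha_{x'}}t,\qquad
 a_{yy'}=\frac{\beta_y-\beta_{y'}}t,\qquad
 a_{xy}=-a_{yx}=\frac{r_x-c_y}t+\frac e{t^2}
\]
lie in $[-1,1]$. The row of $x$ has sum $\alpha_x$ over $X$ and $r_x$ over $Y$. The row of $y$ has sum $c_y$ over $X$ and $\beta_y$ over $Y$. Since $t$ is odd, Lemma \ref{round} applies separately inside $X$, inside $Y$, and between $X$ and $Y$. By \eqref{split}, the resulting game has the required payoffs.
\end{proof}

\subsubsection*{Each Object Needs Only $\log\log n+O(1)$ Reversals on Average}

\begin{proof}[Proof of Theorem \ref{upper}]
If $s$ is less than a given constant, make the game on $S$ regular and let $S$ beat all other objects. This takes $O(n)$ reversals. We may therefore assume that $s$ is large.

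Let $r$ be the largest even integer with $M=3^r\le s/20$, and put $q=3^{r/2}$. Then $M>s/180$. Define
\[
 E_j=\min(r,\,2^j+2j-1),\qquad u_j=M/3^{E_j}\qquad (j\ge0),
\]
and let $L$ be least with $E_L=r$. Thus $u_0=M$, $u_L=1$ and $L\le\log\log s+1$. For $1\le j\le L$, put $b_j=u_{j-1}/u_j$. Since $E_j-E_{j-1}\le2^{j-1}+2$ and $E_j-2E_{j-1}\le5-2j$, we have
\begin{equation}\label{scales}
 b_j\le9\cdot3^{2^{j-1}},\qquad b_j^2u_j\le3^5\,9^{-j}M,\qquad b_j\le16\cdot3^{-j}q.
\end{equation}
The third bound follows from the second.

\emph{The weights.} A \emph{kit of level $j$} consists of $b_j-1$ objects, divided into pairs. There is one pair for each set $\{a,-a\}$ of nonzero residues modulo $b_j$. Take the odd representatives of $a$ and $-a$ in $(0,2b_j)$ and multiply them by $u_j$. Give these two weights to the two objects of the pair in a uniformly random order, independently for all pairs.

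Let $H$ consist of $2^{j+1}$ disjoint kits of level $j$, for each $1\le j\le L$. By \eqref{scales}, the size and the total weight of $H$ are at most
\[
 \sum_j2^{j+1}b_j=O(q)\qquad\text{and}\qquad \sum_j2^{j+2}b_j^2u_j=O(M).
\]
Each weight in $H$ is less than $2M$.

Inside $S$, choose arbitrary disjoint sets to serve as $H$, as the sets $X$ and $Y$ of Lemma \ref{absorb}, and as a \emph{core} of $K$ objects. Call the remaining objects of $S$ \emph{ordinary}, and give them weight $1$. The objects of $S$ outside the core have total weight $W\le C_0s$, where $C_0$ is absolute and does not depend on $K$. Fix $K$ to be an odd constant with $K\ge360C_0$, so that $K\ge2W/M$. Until Step 4 we work in the weighted game on $S$ with the core removed.

\emph{Step 1: the ordinary objects.} Let $v$ be ordinary and let $h$ belong to a kit of level $j$. Say that $h$ \emph{offers} $v$ the residue $A_{vh}w_h/u_j$ modulo $b_j$. If $h$ offers $a$, then reversing the matchup $vh$ changes $d_v$ by $-2au_j$ modulo $u_{j-1}$.

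Each kit offers $v$ at least one of $a$ and $-a$, for every $a\ne0$. Together with $0$, its offers thus cover more than half of the residues. Any two subsets of $\Z/b_j\Z$ of this size have sumset $\Z/b_j\Z$. So, using two kits, every residue is a sum of at most two offers from distinct objects of level $j$.

Usually one offer is enough. The pair for $\{a,-a\}$ fails to offer $a$ only if $v$ loses to the object assigned $a$ and beats the object assigned $-a$. Whatever the matchups are, this happens for at most one of the two orders. Call $(v,j)$ \emph{bad} if some nonzero residue is offered to $v$ by no object of level $j$. Then
\[
 \Pr\big((v,j)\text{ is bad}\big)\le b_j2^{-2^{j+1}}\le9\,(3/16)^{2^{j-1}}.
\]
This is summable in $j$. Fix a choice of the weights for which only $O(s)$ pairs $(v,j)$ are bad.

For each ordinary $v$, go through $j=L,L-1,\dots,1$. At the start of stage $j$, the payoff $d_v$ is divisible by $u_j$. Since $b_j$ is odd, we can make it divisible by $u_{j-1}$ with at most one reversal at level $j$, or at most two if $(v,j)$ is bad. This affects neither the payoffs of the other ordinary objects nor the offers still to be used. At the end every ordinary payoff is divisible by $M$, and we have made at most $sL+O(s)$ reversals.

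\emph{Step 2: the kits.} Let $h\in H$. By choosing its matchups against $X\cup Y$ afresh, we can make their contribution to $d_h$ equal to $\alpha+q\beta$, for any odd $\alpha,\beta\in[-9q,9q]$. These numbers cover all residues modulo $q^2$, so we can make $d_h$ divisible by $M$. The only other payoffs that change are in $X\cup Y$. Doing this for all $h\in H$ takes at most $18q|H|=O(s)$ reversals.

\emph{Step 3: the absorber.} For $u\in X\cup Y$, put $z_u=-\sum_{v\notin X\cup Y}A_{uv}w_v$. Applying \eqref{inv} to the game on $X\cup Y$, and then to the whole weighted game, gives
\[
 \sum_{u\in X\cup Y}w_uz_u=-\sum_{u\in X\cup Y}w_ud_u=\sum_{v\notin X\cup Y}w_vd_v\equiv0\pmod M.
\]
Replace the game on $X\cup Y$ by the one from Lemma \ref{absorb}. This takes $O(q^2)=O(s)$ reversals, and the weighted game is now settled modulo $M$.

\emph{Step 4: the core.} The weighted game has $s-K$ objects, an even number. At least $s/2$ of them have weight $1$, and all weights are at most $s/10$. By Lemma \ref{close}, we can give the core objects weight $M$ and choose their matchups within $S$ so that the game on $S$ is settled. Also let the core beat every object outside $S$. This step takes at most $Kn$ reversals.

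Extend $w$ by zero outside $S$. Each object outside $S$ has payoff at most $W-KM<0$. So the equilibrium is $w/(W+KM)$, and $W+KM=O(s)$. The total number of reversals is at most $sL+O(n)\le s\log\log n+O(n)$.
\end{proof}

\section{This Construction is Optimal for Rated Games}\label{seclow}

We show that in a rated game, the payoffs against any strategy with large support are spread out. We then show that payoffs which are spread out cannot be moved to zero cheaply. Put
\[
 f(b)=\frac{\log(2b)}{b},\qquad N=\lfloor n^{1/25}\rfloor.
\]
Whenever a nonnegative vector $p$ is under discussion, we number the objects so that $p_1\ge p_2\ge\dots\ge p_n$.

\begin{defi}[Spread Games]
An $n$-$RPS$ is \emph{$\kappa$-spread} if the following holds for every nonnegative vector $p$ with more than $n^{1/5}$ positive entries. For every integer $1\le b\le N$ and every interval $I$ of length at most $p_b$,
\[
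 \#\{v:(Ap)_v\in I\}\le\kappa nf(b).
\]
\end{defi}

Theorem \ref{lower} follows at once from Lemmas \ref{spread} and \ref{expensive} below.

\subsection{Rated Games are Spread}

Let $\lambda_0>0$ and $\lambda_1$ be the minimum and maximum of $F'$, and note that $\lambda_0\le1/2$. Implied constants in this subsection depend only on $F$. We begin with a single row, using a continuous version of Erd\H{o}s's antichain argument \cite{E}.

\begin{lem}\label{row}
Fix $z_1,\dots,z_m\in[0,1]$, numbers $p_1\ge\dots\ge p_m>0$, and a differentiable function $g$ on $[0,1]$ with $g'\ge\theta>0$. Let $x$ be uniform on $[0,1]$. Given $x$, let $\xi_1,\dots,\xi_m$ be independent signs, with $\xi_j=1$ having probability $F(x-z_j)$. Put $Z=g(x)+\sum_j\xi_jp_j$. For every interval $I$:
\begin{enumerate}
\item $\Pr(Z\in I)\le|I|/\theta$;
\item if $|I|\le p_b$ for some $b\le m$, then $\Pr(Z\in I)=O(f(b))$.
\end{enumerate}
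\end{lem}

\begin{proof}
Take independent uniform variables $U_j\in[0,1]$, independent of $x$, and let $\xi_j=1$ exactly when $U_j\le F(x-z_j)$. For fixed $U_1,\dots,U_m$, the function $x\mapsto Z$ increases at rate at least $\theta$. So $J=\{x:Z\in I\}$ is an interval of length at most $|I|/\theta$. As $\Pr(Z\in I)$ is the expected length of $J$, the first claim follows.

If $|I|\le p_b$, then none of $\xi_1,\dots,\xi_b$ changes on $J$, since a change raises $Z$ by at least $2p_b$. Put $r=\lfloor\lambda_0/(2f(b))\rfloor$. If $r=0$, the second claim is trivial. Otherwise, cover $[0,1]$ by $r$ closed cells of length $1/r$. For a given cell, each $\xi_j$ differs at its two ends with probability at least $\lambda_0/r$, independently over $j$. So the probability that some cell contains no change of $\xi_1,\dots,\xi_b$ is at most
\[
 re^{-\lambda_0b/r}\le r(2b)^{-2}\le 1/b.
\]
Outside this event, $J$ contains no whole cell and has length at most $2/r$. Hence $\Pr(Z\in I)\le 1/b+2/r=O(f(b))$.
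\end{proof}

To handle all vectors $p$ at once, we treat the largest entries by uniform convergence and the others by a spectral bound. We use two standard facts.
\begin{itemize}
\item An $n\times n$ matrix with independent mean-zero entries in $[-2,2]$ has operator norm at most $C\sqrt n$ with probability at least $1-2e^{-n}$, where $C$ is absolute \cite[Theorem 4.4.5]{V}.
\item Suppose that a family of sets cuts out at most $\Pi$ subsets from any $\nu$ points. For $\nu$ independent samples from one distribution, the probability that some set in the family has empirical frequency more than $\delta$ away from its probability is at most $8\Pi e^{-\nu\delta^2/32}$. This is the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL}. For halfspaces in $\R^d$, one may take $\Pi=(\nu+1)^{d+1}$.
\end{itemize}

\begin{lem}\label{spread}
There is a constant $\kappa=\kappa(F)$ such that the rated game is $\kappa$-spread with probability tending to $1$.
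\end{lem}

\begin{proof}
Let $\bar A_{uv}=2F(x_u-x_v)-1$. Condition on the ratings, and apply the first fact to the upper triangular part of the skew-symmetric matrix $A-\bar A$. With probability tending to $1$,
\begin{equation}\label{norm}
 \|A-\bar A\|=O(\sqrt n).
\end{equation}

Put $m=\lfloor n^{1/5}\rfloor$ and $\delta=n^{-1/3}$. Fix a list $H=(h_1,\dots,h_m)$ of distinct objects and condition on their ratings. The vectors $(x_v,A_{vh_1},\dots,A_{vh_m})$, for $v\notin H$, are then independent. Their common law $\mu_H$ is the law of $(x,\xi)$ in Lemma \ref{row}, with $z_j=x_{h_j}$. Consider all sets of the form
\[
 B=\{(x,\xi):x\in J,\ a\cdot\xi\in I\},
\]
where $a\in\R^m$ and $I,J$ are intervals. Each is an intersection of four halfspaces in $\R^{m+1}$. There are at most $n^m$ lists $H$, and
\[
 8n^m(n+1)^{4(m+2)}e^{-(n-m)\delta^2/32}\longrightarrow0.
\]
So with probability tending to $1$, for all $H$ and $B$ simultaneously,
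\begin{equation}\label{vc}
 \#\{v\notin H:(x_v,A_{vh_1},\dots,A_{vh_m})\in B\}\le n(\mu_H(B)+\delta).
\end{equation}

Fix an outcome satisfying \eqref{norm} and \eqref{vc}. Let $p$, $b$ and $I$ be as in the definition of a spread game, and let $H=(1,\dots,m)$ list the largest entries of $p$. Put
\[
 T=\sum_{j>m}p_j>0,\qquad g(x)=\sum_{j>m}p_j\big(2F(x-x_j)-1\big).
\]
Then $2\lambda_0T\le g'\le2\lambda_1T$. Write
\[
 (Ap)_v=\sum_{j\le m}A_{vj}p_j+g(x_v)+e_v.
\]
By \eqref{norm}, $\sum_ve_v^2=O(n\sum_{j>m}p_j^2)=O(np_mT)$. So all but $O(nm^{-1/2})$ objects satisfy
\[
 |e_v|\le\sigma,\qquad\text{where }\sigma=m^{1/4}\sqrt{p_mT}.
\]

Partition $[0,1]$ into $m$ intervals $J$ of length $1/m$. For each one, let $I_J$ be the interval $I-g(J)+[-\sigma,\sigma]$. If $(Ap)_v\in I$, $|e_v|\le\sigma$ and $x_v\in J$, then $\sum_{j\le m}A_{vj}p_j\in I_J$. Also, if $x\in J$ and $\sum_{j\le m}\xi_jp_j\in I_J$, then $Z=g(x)+\sum_{j\le m}\xi_jp_j$ is within $\sigma+2\lambda_1T/m$ of $I$. Summing \eqref{vc} over the intervals $J$ gives
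\[
 \frac{\#\{v:(Ap)_v\in I\}}n\le\frac mn+O(m^{-1/2})+m\delta
 +\mu_H\Big(\operatorname{dist}(Z,I)\le\sigma+\frac{2\lambda_1T}m\Big).
\]

The neighborhood in the last term consists of $I$, two intervals of length $2\lambda_1T/m$, and two intervals of length $\sigma$. By Lemma \ref{row}, the first has probability $O(f(b))$ and the next two have probability $O(1/m)$. For an interval of length $\sigma$ there are two cases.
\begin{itemize}
\item If $T\ge mp_m$, its probability is $O(\sigma/T)=O(m^{-1/4})$.
\item If $T<mp_m$, then $\sigma\le m^{3/4}p_m$. Covering it by intervals of length $p_m$ shows that its probability is $O(m^{3/4}f(m))=O(m^{-1/4}\log m)$.
\end{itemize}
The total is $O(f(b)+n^{-1/20}\log n)$. This is $O(f(b))$, because $f(b)\ge 1/b\ge n^{-1/25}$.
\end{proof}

\subsection{Spread Games are Expensive to Repair}

List the opponents whose matchups with an object $v$ are reversed, from the most played to the least played, and let $i_1<i_2<\cdots$ be their ranks. There are roughly $i_1\cdots i_j$ ways to choose the first $j$ of them. For each choice, the remaining reversals can correct only about a fraction $1/i_{j+1}$ of all payoffs. So for most $v$, the rank $i_{j+1}$ cannot be much larger than $i_1\cdots i_j$, and each reversal can at most double the logarithm of this product. The next proof makes this precise.

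\begin{lem}\label{expensive}
For every $\kappa$ there is a constant $C$ such that the following holds for $n\ge3$. If an $n$-$RPS$ $G$ is $\kappa$-spread, and $s$ objects see play in a game $G'$ on the same objects, then $G$ and $G'$ differ in at least $s\log\log n-Cn$ matchups.
\end{lem}

\begin{proof}
We may assume that $n$ is large, that $s>n^{1/5}$, and that at most $n\log\log n$ matchups differ. Let $A$ be the matrix of $G$ and $p$ the equilibrium of $G'$. Let $R_v$ be the set of objects whose matchup with $v$ differs in the two games. If $v$ sees play in $G'$, then
\begin{equation}\label{flip}
 (Ap)_v=2\sum_{i\in R_v}A_{vi}p_i.
\end{equation}
Put $\ell=\lceil\log n\rceil$, and let $S'$ be the set of objects $v>N$ that see play in $G'$ and have $|R_v|\le\ell$. Then
\begin{equation}\label{sprime}
 |S'|\ge s-N-\frac{2n\log\log n}{\log n}.
\end{equation}
For $v\in S'$, write $R_v\cap\{1,\dots,N\}=\{i_1<\dots<i_k\}$, where $k=k_v$. As $v>N$, no matchup is counted for two different objects of $S'$. So the games differ in at least $\sum_{v\in S'}k_v$ matchups.

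Let $\varphi(i)=c_0\,i\log^2(2i)$, with the absolute constant $c_0$ chosen so that $\sum_{i\ge1}2/\varphi(i)\le1/2$. For $v\in S'$ and $0\le j\le k$, define
\[
 P_j(v)=\prod_{l\le j}\varphi(i_l),\qquad Q_j(v)=\sum_{j<l\le k}f(i_l)+\ell f(N).
\]
Call $v$ \emph{$\varepsilon$-exceptional} if $P_j(v)Q_j(v)\le\varepsilon$ for some $0\le j\le k$.

\emph{Claim 1: at most $8\kappa\varepsilon n$ objects are $\varepsilon$-exceptional.}

Fix $j$ and a possible value of the signed prefix $(i_l,A_{vi_l})_{l\le j}$. It determines $P=P_j(v)$ and $z=2\sum_{l\le j}A_{vi_l}p_{i_l}$. By \eqref{flip}, each $v\in S'$ with this prefix satisfies
\[
 |(Ap)_v-z|\le\rho(v),\qquad\text{where }\rho(v)=2\sum_{j<l\le k}p_{i_l}+2\ell p_N.
\]
Consider the objects with this prefix for which $Q_j(v)\le\varepsilon/P$. If there are any, let $v^*$ be one with the largest $\rho$. All their payoffs lie in $[z-\rho(v^*),z+\rho(v^*)]$. We can cover this interval by four intervals of length $p_{i_l}$ for each index $i_l$ of $v^*$ with $l>j$, together with $4\ell$ intervals of length $p_N$. Since $G$ is spread, the number of these objects is at most $4\kappa nQ_j(v^*)\le4\kappa\varepsilon n/P$. The sum of $1/P$ over all signed prefixes of all lengths is at most $\sum_{j\ge0}2^{-j}=2$. This proves the claim.

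\emph{Claim 2: there is an absolute $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $v\in S'$ is not $\varepsilon$-exceptional, then $12\cdot2^{k_v}\log(1/\varepsilon)\ge\log N$.}

Put $y_j=\log(P_j(v)/\varepsilon)$. This sequence increases from $y_0=\log(1/\varepsilon)\ge1$, and $Q_j(v)>2^{-y_j}$ for every $j\le k$. Since $n$ is large, $\ell f(N)\le\frac12N^{-1/2}$.

Suppose that $y_j\le\frac12\log N$. Then $\sum_{j<l\le k}f(i_l)>2^{-y_j-1}$. So there is $t\ge1$ with $j+t\le k$ and
\[
 f(i_{j+t})>2^{-u},\qquad\text{where }u=y_j+t+1.
\]
Write $i=i_{j+t}$, so that $i<2^u\log(2i)$. Since $\log(2i)\le2\sqrt i$, we get $\log(2i)\le2u+3$, and hence $\varphi(i)\le c_02^u(2u+3)^3$. Thus $\log\varphi(i)\le y_j+O(t\sqrt{y_j})$. As $\varphi$ is increasing,
\[
 y_{j+t}\le y_j+t\log\varphi(i)\le(1+t)y_j+O(t^2\sqrt{y_j})\le2^t\big(y_j+D\sqrt{y_j}\big)
\]
for an absolute constant $D\ge1$.

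Choose $\varepsilon_0$ so that $y_0\ge4D^2$. Then $y_{j+t}\le\frac32\,2^ty_j$, and so $\sqrt{y_{j+t}}\le\frac9{10}\,2^t\sqrt{y_j}$. The function $\Phi(y)=y+10D\sqrt y$ therefore satisfies
\[
 \Phi(y_{j+t})\le2^t\,\Phi(y_j).
\]
Start at $j=0$ and repeat this step for as long as $y_j\le\frac12\log N$. The index increases and never exceeds $k$, so we reach some $j\le k$ with $y_j>\frac12\log N$. For this $j$,
\[
 \tfrac12\log N\le\Phi(y_j)\le2^k\Phi(y_0)\le6\cdot2^ky_0,
\]
which proves the claim.

Now take $\varepsilon=2^{-2^h}$. The two claims give absolute constants $h_0$ and $C_1$ such that, for each integer $h\ge h_0$,
\[
 \#\{v\in S':k_v<\log\log n-C_1-h\}\le8\kappa n\,2^{-2^h}.
\]
Summing over $h$ shows that $\sum_{v\in S'}k_v\ge|S'|\log\log n-O(n)$. By \eqref{sprime}, this is at least $s\log\log n-O(n)$, with a constant depending only on $\kappa$.
\end{proof}

This completes the proofs of Theorems \ref{lower} and \ref{main}.

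\section{Playable $RPS$ Constructions by Adding Objects}\label{secadd}

With about $\log b$ new objects whose weights act as binary digits, each old object can correct its payoff modulo $b$. The difficulty is that the payoffs of the new objects must be corrected too, and binary expansions leave no freedom to do so. A few extra objects are enough to provide this freedom.

\subsubsection*{A Nearly Binary System Can Have a Basis of Zero-One Relations}

\begin{lem}\label{lattice}
For every $k\ge2$ there is an even integer $\ell=\ell(k)\le k+O(\sqrt k)$ with the following property. Let $b=2^k-1$, and let $\tau$ be any integer. There are odd integers $a_1,\dots,a_\ell\in(0,2b)$ such that:
\begin{enumerate}
\item every residue modulo $b$ is a subset sum of the $a_j$;
\item $\sum_ja_j\equiv\tau\pmod b$;
\item the lattice $\Lambda=\{z\in\Z^\ell:a\cdot z\equiv0\pmod b\}$ is generated by $\ell$ vectors with entries in $\{0,1\}$.
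\end{enumerate}
\end{lem}

\begin{proof}
Every residue modulo $b$ has an odd representative in $(0,2b)$, so it is enough to choose residues. Let $h$ be least with $\binom h2\ge k-1$. Assign distinct two-element subsets $\pi(i)$ of $\{1,\dots,h\}$ to the positions $i=0,\dots,k-2$, and put
\[
 Y_\alpha=\sum_{i:\ \alpha\in\pi(i)}2^i<2^{k-1}\qquad(1\le\alpha\le h).
\]
If $\pi(i)=\{\alpha,\beta\}$, then $i$ is the only position where both $Y_\alpha$ and $Y_\beta$ have binary digit $1$. Take the residues
\[
 1,2,\dots,2^{k-1},\qquad -Y_1,\dots,-Y_h,
\]
and one or two more, chosen so that $\ell$ is even and the total is $\tau$. The first two properties are then clear.

Write $e_0,\dots,e_{k-1}$ for the unit vectors of the first $k$ coordinates, and $e'_1,\dots,e'_{\ell-k}$ for the others. For $h<\alpha\le\ell-k$, define $Y_\alpha\in[0,b)$ so that the coordinate $e'_\alpha$ also has residue $-Y_\alpha$. For $0\le y\le b$, let $[y]$ be the vector of binary digits of $y$, placed in the first $k$ coordinates. Let $\Lambda'$ be generated by the following $\ell$ zero-one vectors of $\Lambda$:
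\[
 e'_\alpha+[Y_\alpha]\quad(1\le\alpha\le\ell-k),\qquad
 e'_\alpha+e'_\beta+[Y_\alpha+Y_\beta]\quad(\{\alpha,\beta\}=\pi(i)),\qquad [b].
\]
For $\pi(i)=\{\alpha,\beta\}$, the lattice $\Lambda'$ contains
\[
 [Y_\alpha]+[Y_\beta]-[Y_\alpha+Y_\beta]=\sum_l(2e_l-e_{l+1}),
\]
where $l$ runs over the positions that produce a carry in the addition of $Y_\alpha$ and $Y_\beta$. The lowest such position is $i$, and all are at most $k-2$. By downward induction on $i$, the lattice $\Lambda'$ contains $2e_i-e_{i+1}$ for every $0\le i\le k-2$.

It follows that every integer vector is congruent modulo $\Lambda'$ to a multiple of $e_0$. A vector of $\Lambda$ is then congruent to a multiple of $be_0$. Finally, $be_0$ is congruent to $[b]\in\Lambda'$. Hence $\Lambda'=\Lambda$.
\end{proof}

\subsubsection*{Adding About $\log b$ Objects Multiplies the Modulus by $b$}

\begin{lem}\label{step}
Let $k$, $b$ and $\ell$ be as in Lemma \ref{lattice}, and let $M$ be odd. Suppose that a weighted game is settled modulo $M$ and has at least $\ell b^2M$ objects of weight $1$. Then we can add $\ell$ objects, each of weight less than $2bM$, so that the result is settled modulo $bM$.
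\end{lem}

\begin{proof}
By the pigeonhole principle, there is a set $U$ of at least $\ell bM$ objects of weight $1$ on which $d_v/M$ has a common residue $\tau$ modulo $b$. Take $a_1,\dots,a_\ell$ from Lemma \ref{lattice} for this $\tau$, and let $g_1,\dots,g_\ell$ be the zero-one generators of $\Lambda$. Add objects of weights $Ma_1,\dots,Ma_\ell$, with arbitrary matchups among themselves.

Let $\chi_v\in\{0,1\}^\ell$ record which new objects the old object $v$ beats. The new payoff of $v$ is
\[
 d_v+M\Big(2a\cdot\chi_v-\sum_ja_j\Big).
\]
By the first property in Lemma \ref{lattice}, we can choose $\chi_v$ to make this divisible by $bM$. By the second, we can take $\chi_v=0$ for all $v\in U$.

Let $D\in\Z^\ell$ be the vector of payoffs of the new objects. By \eqref{inv}, $Ma\cdot D\equiv0\pmod{bM}$, so $D\in\Lambda$. Since $bM$ is odd, there are integers $0\le m_i<bM$ with
\[
 D\equiv2\sum_im_ig_i\pmod{bM}.
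\]
Choose disjoint subsets of $U$ of sizes $m_1,\dots,m_\ell$. For each $v$ in the $i$th subset, replace $\chi_v=0$ by $\chi_v=g_i$. Since $g_i\in\Lambda$, the payoff of $v$ remains divisible by $bM$. Each replacement subtracts $2g_i$ from $D$, so all payoffs are now divisible by $bM$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adding}]
The lower bound is Example \ref{ranking}. For the upper bound, after adding at most two arbitrary objects we may assume that $n$ is even and at least $4$. Give every object weight $1$. The game is settled modulo $M=1$.

Let $R_0$ be a large absolute constant. As long as $R=n/M\ge R_0$, put $k=\lfloor\frac13\log R\rfloor$ and $b=2^k-1$. Then $R^{1/3}/4\le b\le R^{1/3}$ and $\ell(k)b^2\le R$. So we may apply Lemma \ref{step} and replace $M$ by $bM$. This round:
\begin{itemize}
\item adds an even number of objects, at most $\log b+O(\sqrt{\log R})$;
\item adds total weight at most $2\ell bM\le2n/b\le8nR^{-1/3}$;
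\item replaces $R$ by a number between $1$ and $R^{3/4}$.
\end{itemize}
The values of $\log R$ decrease geometrically, and the product of the numbers $b$ is at most $n$. So all rounds together add at most $\log n+O(\sqrt{\log n})$ objects. Their total weight is $O(nR_0^{-1/3})$, which is at most $n/4$ when $R_0$ is large.

At the end, the game has an even number of objects and is settled modulo an odd $M$ with $n/R_0<M\le n$. At least $n$ objects have weight $1$, every weight is at most $n/4$, and the total weight is at most $2n$. Lemma \ref{close}, with a fixed odd $K\ge4R_0$, completes it to a settled game of total weight $O(n)$. Every original object still has weight $1$.
\end{proof}

\section{Two Use Cases: Species Coexistence and Card Game Design}\label{secuse}

\subsection{Introducing Species}

In the tournament model of \cite{AL}, a strict hierarchy leaves a single survivor. Theorem \ref{adding} says that for any community of $n$ species, about $\log n$ newcomers with suitably chosen interactions create an equilibrium in which all species are present. The original species are then equally abundant, and together they hold a fixed positive share of the population. This is a statement about the existence of an equilibrium, and it assumes that the interactions of the newcomers can be chosen freely. We do not know whether the error term $O(\sqrt{\log n})$ can be replaced by $O(1)$.

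\subsection{Rebalancing a Card Game}

For odd $n$, Theorem \ref{upper} makes every deck type viable by changing a fraction $O(\log\log n/n)$ of the matchups. In its proof, every changed matchup involves one of $O(\sqrt n)$ objects, which the designer may select in advance.

The repair also preserves combinatorial imbalance in the sense of \cite{M}. One reversal changes two of the uniform expected payoffs $(A\mathbf 1)_v/(n-1)$, each by $2/(n-1)$. So the repair changes these payoffs by $O(\log\log n/n)$ on average, and it changes their variance by at most the same order. To this accuracy, every pattern of combinatorial imbalance on an odd number of objects occurs in a playable game.

The cost of repair does not simply grow with imbalance. A strict ranking costs $(n-1)/2$ reversals, while a rated game costs $n\log\log n+O(n)$, even when the fixed function $F$ is very close to $1/2$. Theorem \ref{lower} does not cover the constant function $F=1/2$, and we leave open the typical value of $\rev(G)$ for a uniformly random tournament.

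\end{document}
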